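# Sharp Speed Limit for Passive Swing Suppression of Double Drone-Bar Transportation System with a Light Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based controllers for two drones carrying a bar are certified by an energy function that never increases. This paper asks how quickly any controller with such a certificate can remove a swing. The nonlinear planar outer loop model is considered. The drones start at rest at their targets, the swing has any amplitude below 90°, and the ratio $\varepsilon$ of the load mass to an effective drone mass tends to zero. If the position loops are much stiffer than the suspension, every such controller needs a time of at least $(\tau-o(1))/\sqrt\varepsilon$ to reach a prescribed smaller amplitude. The constant $\tau$ is an explicit integral, determined by the mean distance of the cable force from its geometric median. A feedback with a swing-dependent damping matrix and position gains of order $\sqrt\varepsilon$ attains this limit and keeps both cables taut. In the same setting, no tuning of the stiffness and damping gains of the existing cooperative controller, or of PD control, attains even the order $1/\sqrt\varepsilon$. With fixed gains, their settling time is of order $1/\varepsilon$, and its leading coefficient is determined.

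## 1. Introduction

A long object is conveniently carried by two drones, with one cable at each end. Its swing is not actuated and can be removed only by moving the drones. Energy-based control is attractive for this task, because the drones then act as springs and dampers and supply no net energy to the load. The price of this property in settling time, however, is not visible in a stability proof.

For the double drone-bar system, Pereira and Dimarogonas [2] analyze PID control by linearization, and Tognon *et al.* [3] study equilibria and passivity. Zhang *et al.* [1] add to PD control a damping term proportional to the squared swing rates, which is intended to speed up swing suppression. Their analysis uses LaSalle's theorem and gives no rate. Two questions therefore arise. How much can this term help? What is the best that any controller with the same energy certificate can do?

The closest results concern other constraints. Ovseevich [4] finds the asymptotic minimum time for damping a pendulum with a small bounded torque, and Keppler [5] treats time-optimal control of one flexible mode with a bounded force. In both works the available effort is fixed in advance. Here the forces are unrestricted, but the drones must first obtain their kinetic energy from the load. For linear oscillations, the square root of the mass ratio is familiar from tuned absorbers [6]. Power limits for energy harvesters are derived in [7,8] for a prescribed excitation, and the feasibility of self-powered linear control is studied in [9]. To the author's knowledge, no sharp settling time over all passive controllers has been obtained for a swing of finite amplitude.

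The contributions, all for the planar model released from hover with a swinging bar, are as follows:

1. An explicit lower bound of order $\varepsilon^{-1/2}$ is proved for all passive motions with taut cables and $\varepsilon\le1$. When the drones keep station, the sharp constant as $\varepsilon\to0$ is found.
2. A feedback with soft position loops is constructed that attains this constant. Tautness of the cables is proved rather than assumed.
3. The controller of [1] is shown to be slower by an unbounded factor for every station-keeping choice of its gains, with the width of its distance barrier fixed. For fixed gains its settling time is found up to $O(1)$, which bounds the benefit of its swing-dependent term.

Section 2 presents the model and the problem. Section 3 gives the controller and the three theorems. Section 4 evaluates the formulas for the parameters of [1], and Section 5 concludes. The lemmas are proved in the appendices.

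## 2. System Model Development

Two drones with masses $m_1,m_2$ and positions $\xi_1,\xi_2$ move in the vertical $(y,z)$ plane. Cables of length $l$ join them to the ends of a bar of length $a$ and mass $m_3$. The center of mass $\xi_3$ of the bar is its midpoint. Its moment of inertia is $jm_3$ with $j\ge0$, and the model of [1] is the case $j=0$. Define

$$M=\frac{4m_1m_2}{m_1+m_2},\qquad \varepsilon=\frac{m_3}{M},\qquad \delta=\sqrt\varepsilon .$$

Units are chosen so that $l=g=M=1$. The parameters $m_1,m_2,a,j$ are fixed as $\varepsilon\to0$.

With the angles $\Theta=(\theta_1,\theta_2,\theta_3)$ of [1], put $r_1=(\sin\theta_1,-\cos\theta_1)$, $r_2=(-\sin\theta_2,-\cos\theta_2)$, $b=(\cos\theta_3,\sin\theta_3)$ and $\hat z=(0,1)$. Then

$$\xi_3=\xi_1+r_1+\tfrac a2b=\xi_2+r_2-\tfrac a2b. \tag{1}$$

The targets satisfy $\xi_{2d}-\xi_{1d}=(a,0)$, and the errors are $e_i=\xi_i-\xi_{id}=(e_{y_i},e_{z_i})$. As in the outer loop design of [1], the thrust vectors are the inputs. Write them as $u_i+(m_i+\frac12m_3)\hat z$, and write the tensions as $\varepsilon\mu_i$. The equations of motion are

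$$m_i\ddot e_i=u_i+\varepsilon\left(\mu_ir_i+\tfrac12\hat z\right),\qquad \ddot\xi_3=-\mu_1r_1-\mu_2r_2-\hat z,\qquad j\ddot\theta_3=\tfrac a2\,b\times(\mu_1r_1-\mu_2r_2). \tag{2}$$

The cables are modeled as straight links, and they are called *taut* if $\mu_1,\mu_2\ge0$. Inputs are measurable and locally bounded.

Introduce the mass-weighted vectors

$$x=(\sqrt{m_1}\,e_1,\sqrt{m_2}\,e_2)\in\mathbb R^4,\qquad v=\dot x,\qquad u=(u_1/\sqrt{m_1},\,u_2/\sqrt{m_2}).$$

The storage energy is

$$E=\tfrac12|v|^2+\varepsilon E_b,\qquad E_b=\tfrac12|\dot\xi_3|^2+\tfrac12j\dot\theta_3^2+U,\qquad U=1-\tfrac12(\cos\theta_1+\cos\theta_2), \tag{3}$$

and it satisfies $\dot E=u\cdot v$. In this notation the controller of [1] is

$$u=-\nabla P(x)-\big(D_0+|\dot\Theta|^2D_a\big)v, \tag{4}$$

$$P=\tfrac12\big(k_{p_1}e_{y_1}^2+k_{p_2}e_{y_2}^2+k_{p_3}e_{z_1}^2+k_{p_4}e_{z_2}^2\big)+\frac{\sigma e_y^2}{2(\rho-e_y^2)}. \tag{5}$$

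Here $e_y=e_{y_1}-e_{y_2}$, the potential is defined for $e_y^2<\rho$, and

$$D_0=\operatorname{diag}\Big(\frac{k_{d_1}}{m_1},\frac{k_{d_3}}{m_1},\frac{k_{d_2}}{m_2},\frac{k_{d_4}}{m_2}\Big),\qquad D_a=\operatorname{diag}\Big(\frac{k_{a_1}}{m_1},0,\frac{k_{a_2}}{m_2},0\Big).$$

PD control is the case $\sigma=k_{a_1}=k_{a_2}=0$. Under (4), the function $V=E+P$ is nonincreasing.

To state the problem, fix amplitudes $0<\beta_1<\beta_0<\pi/2$ and put $h_i=1-\cos\beta_i$ for $i=0,1$. The following initial condition is used throughout.

**Assumption 1.** *At $t=0$ the drones are at rest at their targets and the bar swings with amplitude $\beta_0$. That is, $x=v=0$, $\theta_2=-\theta_1$, $\theta_3=0$, $|\theta_1|\le\beta_0$ and $\frac12\dot\theta_1^2+1-\cos\theta_1=h_0$.*

Now let $P\ge0$ be any continuous potential with $P(0)=0$, and let $V=E+P$. A motion is called *passive* if $V(t)\le V(0)=\varepsilon h_0$ for all $t\ge0$. Its *settling time* is

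$$T=\inf\{t\ge0:\ V(t)\le\varepsilon h_1\}. \tag{6}$$

This class contains the motions produced by (4), by any other damping injection, and by any passive dynamic controller whose storage is initially empty. No restriction is placed on the information used by the controller.

**Assumption 2 (station keeping).** *$P(x)\ge\frac12k|x|^2$, where $P$ and $k$ may depend on $\varepsilon$, and $k/\varepsilon\to\infty$.*

Thus the position loops are much stiffer than the suspension, whose stiffness is $m_3g/l$. The potential (5) satisfies Assumption 2 for any fixed positive gains.

When the drones are held still, the bar swings as a simple pendulum. For $\zeta=(\theta,p)$ with $|\theta|<\pi/2$, define

$$h(\zeta)=\tfrac12p^2+1-\cos\theta,\qquad F(\zeta)=(p^2+\cos\theta)(\sin\theta,-\cos\theta)+\hat z,\qquad Q=\begin{bmatrix}I_2/(2\sqrt{m_1})\\ I_2/(2\sqrt{m_2})\end{bmatrix}. \tag{7}$$

The vector $F=(F_y,F_z)$ is the oscillating part of the total cable force per unit load mass. The choice of $M$ gives $Q^TQ=I_2$.

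For a function $f(\zeta)$, let $f'=p\,\partial_\theta f-\sin\theta\,\partial_pf$ be its derivative along the free pendulum. Let $\langle f\rangle(h)$ be its time average over the orbit of energy $h$. Finally, put $\eta=|x|+|v|$ and $\bar\eta=\sup_t\eta$. Constants in $O(\cdot)$ do not depend on $\varepsilon$ or $t$.

**Lemma 1.** *Under Assumption 2, passive motions satisfy $|v|\le\delta\sqrt{2h_0}$ and $\bar\eta\to0$. For small $\varepsilon$, their states stay in a fixed compact set on which $\theta=\theta_1$ and $x$ are configuration coordinates and $|\theta|<\pi/2$. There are smooth functions $p=\dot\theta+O(\eta)$ and $H=h(\theta,p)+O(|x|)$, and a smooth matrix $N(\theta,x)\succeq0$, such that, with $\zeta=(\theta,p)$,*

$$E=\tfrac12v^T(I+\varepsilon N)v+\varepsilon H, \tag{8}$$

$$\dot\zeta=(p,-\sin\theta)+O(\eta), \tag{9}$$

$$\dot H=-QF(\zeta)\cdot v+O(\eta|v|), \tag{10}$$

$$(I+\varepsilon N)\dot v=u+\varepsilon QF(\zeta)+O(\varepsilon\eta). \tag{11}$$

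*Moreover, $\langle F\rangle=0$, $|\dot\Theta|^2=2p^2+O(\eta)$, and*

$$\ddot\theta=-\sin\theta+O(\eta+|\dot v|),\qquad \mu_i=\tfrac12(p^2+\cos\theta)+O(\eta+|\dot v|). \tag{12}$$

**Proof:** See Appendix A.

## 3. Control Development

By (10), the swing loses energy at a rate proportional to the speed of the drones. By (8), this speed is paid for with energy already taken from the swing. The drones should therefore keep that energy, move in the most effective direction, and brake only at the end.

### 3.1 Outer Loop Controller Design

Drones that keep station must have zero mean velocity, so they cannot simply follow the direction of $F$. The best admissible direction is given by the geometric median of $F$ over one swing.

**Lemma 2.** *There is a smooth function $c(h)$ on $(0,1)$ such that $F-c(h)\hat z$ does not vanish on the orbit of energy $h$, and the smooth unit vector*

$$\nu=\frac{F-c(h)\hat z}{|F-c(h)\hat z|}$$

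*satisfies $\langle\nu\rangle=0$. The function*

$$\Phi(h):=\min_{q\in\mathbb R^2}\langle|F-q|\rangle=\langle|F-c(h)\hat z|\rangle=\langle\nu\cdot F\rangle \tag{13}$$

*is smooth and positive.*

**Proof:** See Appendix B.

The constant of the speed limit is

$$\tau=\int_{h_1}^{h_0}\frac{dh}{\Phi(h)\sqrt{2(h_0-h)}}. \tag{14}$$

Let $P_0$ be the potential (5) with any fixed positive gains, and fix $\lambda>0$. Let $n=Q\nu$, which is a unit vector in $\mathbb R^4$. The proposed control input is

$$u=-\nabla P(x)-Dv,\qquad P=\delta P_0, \tag{15}$$

$$D=\begin{cases}\lambda(I-nn^T)+n\,n'^T-n'n^T, & t<t_s,\\ \lambda I, & t\ge t_s.\end{cases} \tag{16}$$

Here $n$ and $n'$ are evaluated at the measured values $(\theta_1,\dot\theta_1)$, and $t_s$ is the first time at which $h(\theta_1,\dot\theta_1)=h_1-\sqrt\delta$.

***Remark 1:*** Like (4), the law (15) is PD control with swing-dependent damping. Before the switch, it applies no damping along $n$ and damps the other three directions. Its skew-symmetric part turns the velocity together with $n$ and does no work.

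***Remark 2:*** Workless steering of a velocity is the idea of passive velocity field control [10], and damping aligned with a desired direction appears in [11]. Velocity-dependent virtual constraints are used for energy regulation in [12]. The new elements here are the choice of $n$ and its optimality.

***Remark 3:*** The constant $\tau$ depends only on the two amplitudes. The length and inertia of the bar do not enter. Since $M\le m_1+m_2$, with equality only for equal drones, an unequal pair of given total mass has a shorter optimal time. Motion along $n$ gives the drones speeds inversely proportional to their masses.

### 3.2 Settling Time Analysis

Let $\mathcal A=\{\zeta:\ h_1/2\le h(\zeta)\le(1+h_0)/2\}$. The proofs use the following form of the standard averaging estimate [13].

**Lemma 3.** *For every smooth $f$ on $\mathcal A$ there is a smooth $\chi$ with $\chi'=f-\langle f\rangle$. Suppose that a curve in $\mathcal A$ satisfies $\dot\zeta=(p,-\sin\theta)+O(\kappa(t))$. Then, for every absolutely continuous $w$,*

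$$\Big|\int_0^tw\,\big[f(\zeta)-\langle f\rangle(h(\zeta))\big]\Big|\le C\sup_{[0,t]}|w|+C\int_0^t\big(|\dot w|+\kappa|w|\big).$$

**Proof:** See Appendix C.

**Theorem 1 (speed limit).**

*(i) Let $\varepsilon\le1$, and let $P\ge0$ be arbitrary. Every passive motion with taut cables satisfies*

$$6T+2\ \ge\ \frac{(h_0-h_1)\cos^2\beta_0}{\sqrt{2h_0}}\sqrt{\frac{\min(m_1,m_2)}{m_3}} .$$

*(ii) Under Assumption 2, every family of passive motions satisfies*

$$\liminf_{\varepsilon\to0}\sqrt\varepsilon\,T\ \ge\ \tau .$$

**Proof:** It suffices to consider $T<\infty$.

**Step 1:** Part (i) is proved by bounding the integral of the tensions. Put $r=\frac12(r_1+r_2)$. Then $r\cdot r_1=r\cdot r_2=|r|^2$, and (1) gives $\dot r=\dot\xi_3-Q^Tv$. Passivity gives $|\dot\xi_3|\le\sqrt2$, $|v|\le\sqrt2$ and $1\ge|r|\ge1-U\ge\cos\beta_0$. By (2) and tautness,

$$\frac d{dt}(r\cdot\dot\xi_3)=\dot r\cdot\dot\xi_3-r\cdot\hat z-|r|^2(\mu_1+\mu_2)\le5-(\mu_1+\mu_2)\cos^2\beta_0 .$$

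The quantity $r\cdot\dot\xi_3$ vanishes initially and is never below $-\sqrt2$. Hence

$$\cos^2\beta_0\int_0^T(\mu_1+\mu_2+1)\le6T+2.$$

By (2) and $\dot E=u\cdot v$, one has $\dot E_b=-\sum_i(\mu_ir_i+\frac12\hat z)\cdot\dot e_i$. Passivity gives $|\dot e_i|^2\le2m_3h_0/m_i$. Therefore

$$h_0-h_1\le E_b(0)-E_b(T)\le\sqrt{\frac{2m_3h_0}{\min(m_1,m_2)}}\int_0^T(\mu_1+\mu_2+1).$$

The last two inequalities prove (i).

**Step 2:** For part (ii), equation (8) gives $H(0)=h_0$ and $H(T)\le h_1$. Let $t_1\le T$ be the first time at which $H=h_1$. On $[0,t_1]$, for small $\varepsilon$,

$$h_1\le H\le h_0,\qquad \zeta\in\mathcal A,\qquad |v|\le\delta\sqrt{2(h_0-H)}. \tag{17}$$

Fix $\gamma>0$ and put $\psi(h)=1/\big(\Phi(h)\sqrt{2(h_0-h)+\gamma}\,\big)$. In this step, constants may depend on $\gamma$. By (10),

$$-\psi(H)\dot H=\psi(H)\,Q\big(F-c(H)\hat z\big)\cdot v+\psi(H)c(H)\,Q\hat z\cdot\dot x+O(\delta\bar\eta). \tag{18}$$

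By (17), the first term on the right is at most $\delta f(\zeta)+O(\delta\bar\eta)$, where $f=|F-c(h)\hat z|/\Phi(h)$. Since $\langle f\rangle=1$, Lemma 3 bounds its integral by $\delta t_1+O(\delta+\delta\bar\eta t_1)$.

Integrate the second term by parts. Since $|x|\le\bar\eta$ and $\dot H=O(\delta)$, its integral is $O(\bar\eta+\delta\bar\eta t_1)$. Integrating (18) thus gives

$$\int_{h_1}^{h_0}\psi(h)\,dh\le\delta t_1\big(1+O(\bar\eta)\big)+O(\delta+\bar\eta).$$

Let $\varepsilon\to0$ and then $\gamma\to0$. The left side increases to $\tau$, which proves (ii). ∎

**Theorem 2 (the limit is attained).** *For small $\varepsilon$, the controller (15)–(16) gives $\dot V\le0$, $|u|=O(\sqrt\varepsilon)$ and $\mu_1,\mu_2>0$ at all times, and the state converges to the desired equilibrium. Up to the switch, $|x|=O(\sqrt\varepsilon)$. Moreover,*

$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,T=\tau .$$

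**Proof:** The potential $\delta P_0$ satisfies Assumption 2, and $\dot V=-v^TDv\le0$. Lemma 1 therefore applies. Before the switch,

$$h_1-\sqrt\delta\le h(\theta,\dot\theta)\le h_0+o(1),$$

so $(\theta,\dot\theta)\in\mathcal A$ and $D$ is smooth and bounded. The solution thus exists for all time, and $u=O(\delta)$. By (11), $\dot v=O(\delta)$. By (12), both tensions are positive.

In the rest of this proof, $\zeta$ denotes $(\theta,\dot\theta)$. This changes $\zeta$ by $O(\eta)$, so (10) and (11) remain valid, and $H=h(\zeta)+O(\eta)$. Put

$$X=x/\delta,\qquad W=v/\delta,\qquad s=n\cdot W,\qquad W_\perp=W-sn,\qquad \kappa(t)=\delta\Big(1+\sup_{[0,t]}|X|\Big).$$

The vector $W$ is bounded, $\eta=O(\kappa)$, and $\kappa\to0$ uniformly. Steps 1 and 2 concern the interval $0\le t\le\min\{t_s,(\tau+1)/\delta\}$.

**Step 1:** The first claim is that $X=O(1)$ and $W_\perp=O(\delta)$. By (12), the curve $\zeta$ satisfies the hypothesis of Lemma 3, and $\dot n=n'+O(\kappa)$. Equation (11) becomes

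$$\dot W=-DW-\nabla P_0(x)+\delta QF+O(\delta\kappa),\qquad \nabla P_0(x)=O(\kappa). \tag{19}$$

Since $n\cdot n'=n\cdot\dot n=0$, it follows that

$$\tfrac12\tfrac d{dt}|W_\perp|^2=-\lambda|W_\perp|^2+s\,(n'-\dot n)\cdot W_\perp+O(\kappa)|W_\perp|,$$

$$\dot s=(\dot n-n')\cdot W_\perp+\delta\,\nu\cdot F-n\cdot\nabla P_0(x)+O(\delta\kappa). \tag{20}$$

As $W_\perp(0)=0$ and $\kappa$ is nondecreasing, the first equation gives $W_\perp=O(\kappa)$. The second gives $\dot s=O(\kappa)$.

Now $X(t)=\int_0^t(sn+W_\perp)$ and $\langle n\rangle=0$. Lemma 3 with $w=s$ gives $|X(t)|\le C+C\int_0^t\kappa$. Hence

$$\kappa(t)\le C\delta+C\delta\int_0^t\kappa .$$

Since $\delta t\le\tau+1$, Gronwall's inequality gives $\kappa=O(\delta)$. This proves the claim.

**Step 2:** The switching time is estimated next. Let $K_0$ be the Hessian of $P_0$ at $0$. By Step 1, equation (20) reads

$$\dot s=\delta\,(\nu\cdot F-n^TK_0X)+O(\delta^2).$$

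Choose a smooth vector function $\chi$ with $\chi'=n$. Integration by parts gives

$$\int_0^tn^TK_0X=-\int_0^ts\,\chi^TK_0n+O(1).$$

The function $\chi^TK_0n=\frac12(\chi^TK_0\chi)'$ has mean zero, so the right side is $O(1)$ by Lemma 3. Applying Lemma 3 also to $\nu\cdot F$, and using (13), yields

$$s(t)=\delta\int_0^t\Phi(h(\zeta))+O(\delta). \tag{21}$$

Furthermore, $V/\varepsilon=h_0-\lambda\int_0^t|W_\perp|^2=h_0+O(\delta)$ and $P/\varepsilon=O(\delta)$. By (8),

$$h(\zeta)=h_0-\tfrac12s^2+O(\delta). \tag{22}$$

Outside $[h_1/2,(1+h_0)/2]$, replace $\Phi$ by its value at the nearest endpoint. It is then Lipschitz and bounded below by a positive constant. Let $\bar s$ solve

$$\dot{\bar s}=\delta\,\Phi(h_0-\tfrac12\bar s^2),\qquad \bar s(0)=0.$$

Equations (21) and (22) and Gronwall's inequality give $s=\bar s+O(\delta)$. Separation of variables gives $\bar s(\tau/\delta)=\sqrt{2(h_0-h_1)}$, and $\dot{\bar s}\ge\delta\min\Phi$ at all times. By (22), the level $h_1-\sqrt\delta$ is therefore reached at a time

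$$t_s\le\tau/\delta+O(\delta^{-1/2}).$$

**Step 3:** It remains to treat the braking phase. Let $t_b=\lambda^{-1}\ln(1/\delta)$. On $[t_s,t_s+t_b]$ one has $|x|=O(\delta t_b)$, so (11) gives $\dot W=-\lambda W+O(\delta t_b)$. At the end of this interval,

$$|W|=O(\delta t_b),\qquad P/\varepsilon=O(\delta t_b^2),\qquad H\le h_1-\sqrt\delta+O(\delta t_b).$$

Hence $V<\varepsilon h_1$ there for small $\varepsilon$, and $T\le t_s+t_b=(\tau+o(1))/\delta$. Theorem 1(ii) gives the reverse inequality.

For convergence, apply LaSalle's theorem after the switch. On the limit set $v\equiv0$, so $x$ and $u$ are constant. By (2), the nonzero vector $\mu_1r_1$ is constant, and hence so is $\theta$. Thus $(\theta,x)$ is a critical point of $\delta P_0+\varepsilon U$.

The equation $\partial_\theta U=\sin\theta+O(|x|)=0$ gives $\theta=O(|x|)$. Since $U$ has a minimum at the origin, $\partial_xU=O(|x|)$ there, and so $\nabla P_0(x)=O(\delta|x|)$. But $x\cdot\nabla P_0(x)$ is at least a fixed positive multiple of $|x|^2$. For small $\varepsilon$ this forces $x=0$ and $\theta=0$. ∎

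The last theorem concerns the controller (4)–(5). Let $K$ be the Hessian of (5) at $0$. For fixed gains, let $Y(\zeta)$ be the periodic solution, on each pendulum orbit, of the linear equation

$$Y''+(D_0+2p^2D_a)Y'+KY=QF. \tag{23}$$

Its existence and uniqueness are shown in the proof. Define

$$\Pi(h)=\langle QF\cdot Y'\rangle,\qquad \Sigma(h)=\frac14\Big(\frac1{k_{d_1}}+\frac1{k_{d_2}}\Big)\langle F_y^2\rangle+\frac14\Big(\frac1{k_{d_3}}+\frac1{k_{d_4}}\Big)\langle F_z^2\rangle .$$

**Theorem 3 (the existing controller).** *Consider (4)–(5) with fixed $\rho>0$, positive $k_{p_i},k_{d_i}$, and nonnegative $k_{a_i},\sigma$.*

*(i) Let $k_{p_i},k_{d_i},k_{a_i},\sigma$ depend on $\varepsilon$ in any way such that $\min_ik_{p_i}/\varepsilon\to\infty$. Then $\sqrt\varepsilon\,T\to\infty$.*

*(ii) If the gains are fixed, then*

$$T=\frac1\varepsilon\int_{h_1}^{h_0}\frac{dh}{\Pi(h)}+O(1),\qquad 0<\Pi\le\Sigma .$$

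*The bound $\Sigma$ does not depend on $k_{a_i}$, $k_{p_i}$ or $\sigma$.*

**Proof:** Steps 1–3 prove (i), and Step 4 proves (ii). The idea for (i) is that a lightly damped drone absorbs energy quickly only at resonance, while the swing frequency changes with the amplitude.

Write $D=D_0+|\dot\Theta|^2D_a$, $X=x/\delta$ and $W=v/\delta$. Suppose, contrary to (i), that $\delta T\le C_0$ along a sequence $\varepsilon\to0$.

**Step 1:** A nonresonant energy interval is selected. Pass to a subsequence along which every diagonal entry of $D_0+D_a$ converges in $[0,\infty]$. Let $\mathcal S$ be the set of indices with limit $0$, and let $\mathcal C$ be its complement. Along a further subsequence,

$$R=(I+K_{\mathcal{SS}})^{-1}\to R_\infty,$$

where $R_\infty$ is symmetric with eigenvalues in $[0,1]$. Let $\Omega$ be the finite set of $\omega>0$ for which $1/(1+\omega^2)$ is an eigenvalue of $R_\infty$. If $\mathcal S$ is empty, so is $\Omega$.

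The period $T_p(h)$ of the pendulum is continuous and strictly increasing. Hence there are $h_1<h_2<h_3<h_0$ such that

$$e^{\mathrm i\omega T_p(h)}\ne1\qquad\text{for all }\omega\in\Omega,\ h\in[h_2,h_3]. \tag{24}$$

**Step 2:** A time window with large energy transfer and small dissipation is selected. There is an interval $J\subset[0,T]$ on which $H$ passes from $h_3$ to $h_2$ without leaving $[h_2,h_3]$. By (10),

$$\int_JQF\cdot W=\frac{h_3-h_2+o(1)}{\delta}.$$

Fix $L>0$, and divide $J$ into windows of length $L$ and one shorter remainder. There are at most $C_0/(\delta L)$ windows.

Since $\int_0^\infty W^TDW\le h_0$, at most $h_0/\sqrt\delta$ windows have $\int W^TDW>\sqrt\delta$. The integrand $QF\cdot W$ is bounded, so these windows and the remainder contribute $o(1/\delta)$. For small $\varepsilon$, some window therefore satisfies

$$\int W^TDW\le\sqrt\delta,\qquad \int QF\cdot W\ge c_1L,\qquad c_1=\frac{h_3-h_2}{2C_0}. \tag{25}$$

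**Step 3:** Shift this window to $[0,L]$ and pass to a subsequence. By (9), $\zeta$ converges uniformly to a free pendulum motion $\zeta_\infty$ with energy in $[h_2,h_3]$. Also, $W$ converges weakly in $L^2$ to some $W_\infty$ with $|W_\infty|\le\sqrt{2h_0}$. By (25),

$$\int_0^LQF(\zeta_\infty)\cdot W_\infty\ge c_1L. \tag{26}$$

For $i\in\mathcal C$, the entry $D_{ii}$ is at least a fixed positive multiple of $\min(1,\dot\theta^2)$. The uniform limit of $\dot\theta$ has finitely many zeros, and $W$ is bounded. Hence (25) implies $W_{\mathcal C}\to0$ in $L^2$.

For the indices in $\mathcal S$, one has $(DW)_{\mathcal S}\to0$ uniformly. Also $\sigma e_y^2\le2\rho\varepsilon h_0$ and $e_y\to0$, so

$$\nabla P-Kx=O(\sigma|e_y|^3)=O(\varepsilon),$$

with constants independent of the gains. Thus (11) gives

$$\tfrac d{dt}\big[(I+\varepsilon N)W\big]+KX+DW=O(\delta).$$

Take the rows in $\mathcal S$, differentiate in the sense of distributions, and multiply by $R$. The result is

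$$R\ddot W_{\mathcal S}+(I-R)W_{\mathcal S}+RK_{\mathcal{SC}}W_{\mathcal C}\to0 .$$

The matrix $RK_{\mathcal{SC}}$ is bounded. Indeed, the only off-diagonal entries of $K$ couple the two horizontal indices, and they equal $-\sigma/(\rho\sqrt{m_1m_2})$. So $K_{\mathcal{SC}}=0$ unless exactly one horizontal index lies in $\mathcal S$. In that case $K_{\mathcal{SS}}$ is diagonal, and its horizontal entry is at least $\sigma/(\rho\max(m_1,m_2))$. It follows that

$$W_{\infty,\mathcal C}=0,\qquad R_\infty\ddot W_{\infty,\mathcal S}+(I-R_\infty)W_{\infty,\mathcal S}=0 .$$

In an orthonormal eigenbasis of $R_\infty$, each component of $W_{\infty,\mathcal S}$ is therefore either affine in $t$ (possibly zero) or a sinusoid with frequency in $\Omega$. Each contributes to (26) an amount that is bounded independently of large $L$:

- An affine component has total variation at most $2\sqrt{2h_0}$. Since $\langle F\rangle=0$, the function $F(\zeta_\infty)$ has a bounded primitive, and integration by parts gives the bound.
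- A sinusoid has amplitude at most $\sqrt{2h_0}$ once $L$ exceeds its period. Summing $\int F(\zeta_\infty)e^{\mathrm i\omega t}dt$ over successive pendulum periods gives a geometric series. Its partial sums are bounded uniformly on $[h_2,h_3]$ by (24).

This contradicts (26) for large $L$ and proves (i).

**Step 4:** Now let the gains be fixed. Consider the equation $\ddot q+D(t)\dot q+Kq=0$ with $D_0\preceq D(t)\preceq CI$. It is uniformly exponentially stable, because $\frac12|\dot q|^2+\frac12q^TKq+\gamma\,q\cdot\dot q$ is a strict Lyapunov function for small $\gamma>0$. In particular, the monodromy matrix of (23) has no eigenvalue $1$. Hence $Y$ exists, is unique, and is smooth on $\mathcal A$.

Multiplying (23) by $Y'$ and averaging gives

$$\Pi=\langle Y'^T(D_0+2p^2D_a)Y'\rangle .$$

This is positive, since $Y'\equiv0$ would make $F$ constant on an orbit. Completing the square gives

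$$\Pi\le\langle2\,QF\cdot Y'-Y'^TD_0Y'\rangle\le\langle(QF)^TD_0^{-1}QF\rangle=\Sigma .$$

Passivity gives $\eta=O(\delta)$. By Lemma 1, the closed loop satisfies

$$\ddot x+(D_0+2p^2D_a)\dot x+Kx=\varepsilon QF+O(\eta^2+\varepsilon^2).$$

The right side is $O(\varepsilon)$, so exponential stability gives $\eta=O(\varepsilon)$. The remainder is then $O(\varepsilon^2)$, and $V/\varepsilon=H+O(\varepsilon)$. In particular, $\zeta\in\mathcal A$ for $t\le T$.

By (9) and (23), the pair $(x/\varepsilon-Y(\zeta),\ v/\varepsilon-Y'(\zeta))$ solves the stable linear system, in first-order form, with forcing $O(\varepsilon)$. It is therefore $O(e^{-\alpha t}+\varepsilon)$ for some $\alpha>0$. Substitution into (10) gives

$$-\frac{\dot H}{\Pi(H)}=\varepsilon\,\frac{QF\cdot Y'}{\Pi(h(\zeta))}+O(\varepsilon e^{-\alpha t}+\varepsilon^2).$$

The fraction on the right has mean $1$. By Lemma 3,

$$\int_{H(t)}^{h_0}\frac{dh}{\Pi(h)}=\varepsilon t\,\big(1+O(\varepsilon)\big)+O(\varepsilon),\qquad t\le T.$$

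The left side is bounded, so $T=O(1/\varepsilon)$. Setting $t=T$, where $H=h_1+O(\varepsilon)$, proves (ii). ∎

## 4. Evaluation for the Testbed Parameters

This section evaluates the leading terms of the theorems, taking first $\varepsilon\to0$ and then small amplitudes. The numbers are values of asymptotic formulas, not results of simulations or flights.

On an orbit of small amplitude $\beta$, one has $F=(\beta\cos t,0)+O(\beta^2)$ over one period. Hence $\Phi=2\beta/\pi+O(\beta^2)$, and $\tau$ tends to $\frac\pi2\arccos(\beta_1/\beta_0)$ as $\beta_0\to0$ with the ratio fixed. In physical units, the optimal time is

$$T_{\rm opt}\approx\frac\pi2\arccos\Big(\frac{\beta_1}{\beta_0}\Big)\sqrt{\frac{Ml}{m_3g}} . \tag{27}$$

This expression is at most $\frac\pi8\sqrt{M/m_3}$ swing periods, however small $\beta_1$ is.

For equal drones of mass $m$ with equal horizontal gains $k_p,k_d$, one has $\Sigma\sim\beta^2/(4k_d)$. For PD control, equation (23) has constant coefficients and gives $\Pi\sim k_d\beta^2/\big(4[k_d^2+(m-k_p)^2]\big)$. With $\omega_0=\sqrt{g/l}$, Theorem 3(ii) gives the following lower bound for (4) and value for PD control, in physical units:

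$$T_{\rm low}\approx\frac{4k_dl}{m_3g}\ln\frac{\beta_0}{\beta_1},\qquad T_{\rm PD}\approx\Big[1+\frac{(m\omega_0-k_p/\omega_0)^2}{k_d^2}\Big]T_{\rm low}. \tag{28}$$

The testbed of [1] has $m=1.5$ kg, $m_3=0.3$ kg, $l=0.9$ m, $k_p=5.2$ and $k_d=6.0$, so that $\varepsilon=0.1$.

**Table 1.** Leading-order time for reducing a small swing to 5% of its amplitude.

| Controller | Time |
|---|---|
| PD control with the gains of [1] | 29.0 s |
| Controller (4) with the same $k_d$ and any fixed $k_a$ | at least 22.0 s |
| Passive limit (27) | 2.3 s |

At this order, the swing-dependent term in (4) can shorten the PD settling time by at most 24%, whatever its gain. The passive limit is about a tenth of the resulting time. The roughly fivefold improvement reported in [1] was measured in a transport task under wind, which is a different situation from Assumption 1.

## 5. Conclusion

For the planar double drone-bar system with a light load and drones that keep station, the shortest passive settling time is $(\tau+o(1))\sqrt{Ml/(m_3g)}$. It is attained by storing the swing energy in the motion of the drones, steering that motion according to the geometric median of the cable force, and braking once. Under the conditions of Theorem 3, neither PD control nor its swing-rate-dependent extension reaches this order.

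The constant is attained with position gains of order $\sqrt\varepsilon$. For fixed position gains it is proved only as a lower bound. Without station keeping, only the order is bounded below, and it remains open whether a change of formation improves the constant. Spatial swings, attitude dynamics and flight tests are left for future work.

## Appendix A. Proof of Lemma 1

Passivity gives $|v|^2\le2\varepsilon h_0$ and $|x|^2\le2\varepsilon h_0/k$. Hence $\bar\eta\to0$.

Fix $\bar\beta\in(\beta_0,\pi/2)$. At $x=0$, the constraint (1) has the solution $\theta_2=-\theta$, $\theta_3=0$. Its Jacobian determinant with respect to $(\theta_2,\theta_3)$ has modulus $a\cos\theta>0$ there. Thus $\theta_2$ and $\theta_3$ are smooth functions of $(\theta,x)$ for $|\theta|\le\bar\beta$ and small $|x|$. In this region $U=1-\cos\theta+O(|x|)$. Since $U\le h_0$, the motion cannot reach $|\theta|=\bar\beta$ when $\varepsilon$ is small.

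The reduction below is the usual one for moving constraints [14]. Completing the square in $\dot\theta$, write

$$\tfrac12|\dot\xi_3|^2+\tfrac12j\dot\theta_3^2=\tfrac12G\,(\dot\theta+A\cdot v)^2+\tfrac12v^TNv .$$

The coefficients $G,A,N$ are smooth in $(\theta,x)$, with $G(\theta,0)=1$ and $N\succeq0$. Define

$$p=G\,(\dot\theta+A\cdot v),\qquad H=\frac{p^2}{2G}+U .$$

This gives (8), and $H\le h_0$ bounds $p$. The estimates for $p$, $H$ and $|\dot\Theta|^2$ follow from their values at $x=v=0$.

With subscripts denoting partial derivatives, Lagrange's equation for $\theta$ is equivalent to

$$\dot\theta=H_p-A\cdot v,\qquad \dot p=-H_\theta+pA_\theta\cdot v+\tfrac12v^TN_\theta v .$$

This gives (9). Differentiating the first equation, and using $\dot G=O(\eta)$, gives the estimate for $\ddot\theta$ in (12).

Put $B=H_x-H_\theta A+pH_pA_\theta$. The same two equations give

$$\dot H=B\cdot v+O(|v|^2).$$

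For the Lagrangian of the bar per unit mass, the derivative with respect to $v$ is $pA+Nv$, and the derivative with respect to $x$ is $-H_x+O(|v|)$. Lagrange's equation for $x$ is therefore

$$(I+\varepsilon N)\dot v=u-\varepsilon B+O(\varepsilon|v|).$$

So $\varepsilon B(\theta,p,0)$ is the input that holds the drones still at their targets.

This input can also be found from (2). When $x\equiv0$, one has $r_2=r_1$, $\theta_3=0$ and $\dot\theta=p$. The $r_1$ component of the force equation of the bar gives $\mu_1+\mu_2=p^2+\cos\theta$. The moment equation gives $(\mu_1-\mu_2)\cos\theta=0$. Hence $u_i=-\varepsilon F/2$, which means that $B(\theta,p,0)=-QF$. This proves (10) and (11). In the same motion $F=-\ddot\xi_3$ and $\dot\xi_3$ is periodic, so $\langle F\rangle=0$.

The two linear equations just used for $\mu_1,\mu_2$ remain nonsingular for small $x$. They express the tensions as functions that are smooth in $(\theta,p,x,v)$ and affine in $\dot v$. Their value at $x=v=\dot v=0$ is $\frac12(p^2+\cos\theta)$, which completes (12). ∎

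## Appendix B. Proof of Lemma 2

On the orbit of energy $h\in(0,1)$, one has $0<p^2+\cos\theta\le1+2h$. Thus $F_y=0$ only at $\theta=0$, where $F_z=-2h$. At all other points, $-2h<F_z<1$.

For $c>-2h$, the vector $F-c\hat z$ therefore never vanishes, and $\Gamma(h,c)=\langle|F-c\hat z|\rangle$ is smooth. Its derivatives are

$$\Gamma_c=-\Big\langle\frac{F_z-c}{|F-c\hat z|}\Big\rangle,\qquad \Gamma_{cc}=\Big\langle\frac{F_y^2}{|F-c\hat z|^3}\Big\rangle>0 .$$

By dominated convergence, $\Gamma_c$ has a negative limit as $c\downarrow-2h$. It is positive at $c=1$. Hence it has a unique zero $c(h)$, which is smooth by the implicit function theorem.

The equation $\Gamma_c=0$ says that the vertical component of $\langle\nu\rangle$ vanishes. The horizontal component vanishes by the symmetry $(\theta,p)\mapsto(-\theta,-p)$. For every $q\in\mathbb R^2$, it follows that

$$\langle|F-q|\rangle\ge\langle\nu\cdot(F-q)\rangle=\langle\nu\cdot F\rangle=\langle\nu\cdot(F-c(h)\hat z)\rangle=\Gamma(h,c(h))>0 .$$

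This proves (13) and the smoothness of $\Phi$. ∎

## Appendix C. Proof of Lemma 3

The annulus $\mathcal A$ has smooth coordinates $(h,\varphi)$ with $\varphi\in\mathbb R/\mathbb Z$ and $\varphi'=1/T_p(h)$. The function

$$\chi(h,\varphi)=T_p(h)\int_0^\varphi\big[f(h,\phi)-\langle f\rangle(h)\big]\,d\phi$$

is smooth and periodic in $\varphi$, and it satisfies $\chi'=f-\langle f\rangle$. Along the given curve,

$$f-\langle f\rangle=\tfrac d{dt}\chi(\zeta)+O(\kappa).$$

Multiplying by $w$ and integrating by parts gives the estimate. ∎
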